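# Stale Global Perturbations Are Provably Better than Local Perturbations: The Error Floor of FedLESAM Shrinks with the Number of Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

FedLESAM (Fan et al., 2024) is a federated sharpness-aware method in which each client perturbs its model along the difference of the last two global models it received. Its convergence theorem covers only full participation and asserts exact stationarity at a fixed radius $\rho$. This assertion fails on a quadratic. The known fixed-radius guarantees for sharpness-aware minimization on $L$-smooth nonconvex losses leave an error floor of order $L^2\rho^2$ in the squared gradient norm.

We go below this floor without changing training. Let $K$ of $N$ clients be active per round, and let the losses be nonconvex with $M$-Lipschitz Hessians. A server-side average of the perturbed models converges at rate $O(T^{-1/2})$ to a floor of order $M^2\rho^4+L^2\rho^2/K$, in every dimension. The second term vanishes when $K=N$. It improves to $\tilde O(L^2\rho^2/N)$, even for $K=1$, if the normalization has a numerical stabilizer or the gradient noise is non-degenerate. We give lower bounds for the terms $M^2\rho^4$ and $L^2\rho^2/N$. In contrast, FedSAM has a floor of order $L^2\rho^2$ on quadratics, however many clients take part.

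## 1 Introduction

Federated learning (FL) trains a shared model from local updates on heterogeneous clients (McMahan et al., 2017). To favor flat minima, FedSAM (Qu et al., 2022; Caldarola et al., 2022) runs sharpness-aware minimization (SAM; Foret et al., 2021) on each client. Its perturbations follow local gradients, so they depend on the client's data.

Fan et al. (2024) proposed FedLESAM, which reads the perturbation off the movement of the global model since the client was last active. Their Theorem 1 compares the two methods at a fixed radius, and it leaves three problems. The stated bound is false (Sec. 3.2). The advantage it assigns to FedLESAM is a lower-order term. It also omits partial participation, where clients hold stale and mutually different perturbations.

We prove a corrected theorem in which the advantage appears in the non-vanishing error. Table 1 compares it with earlier guarantees.

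**Table 1.** Guarantees on the squared gradient norm for nonconvex losses. The FedLESAM results of this paper assume Lipschitz Hessians and use the output of Sec. 4.

| Research work | Participation | Radius condition or floor |
|---|---|---|
| SAM (Si & Yun, 2023; Adly & Le, 2026) | centralized | floor $\Theta(L^2\rho^2)$ |
| FedSAM (Qu et al., 2022), FedNSAM (Liu et al., 2026) | partial | $\rho\sim T^{-1/2}$ |
| FedVSSAM (Xiao et al., 2026) | partial | $\rho\lesssim T^{-1/4}$ |
| FedFFT (Yuan et al., 2026) | full | $\rho\lesssim T^{-1/4}$ |
| FedSAM (Theorem 3) | any $K$ | floor $\Omega(L^2\rho^2)$, with $M=0$ |
| FedLESAM (Theorem 1) | $K=N$ | floor $O(M^2\rho^4)$ |
| FedLESAM (Theorem 1) | any $K$ | floor $O(M^2\rho^4+L^2\rho^2/K)$ |
| FedLESAM (Theorem 1, Assumption 4) | any $K$ | floor $O(M^2\rho^4)+\tilde O(L^2\rho^2/N)$ |

We make three contributions.

- We show that stale perturbations are nearly uncorrelated with the curvature of the clients that hold them, although each client helped to create its own perturbation (Theorem 2).
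- We give an output rule that converts this fact into a convergence theorem for every radius and every participation level (Theorem 1).
- We prove lower bounds for both parts of the floor, and a separation from FedSAM (Theorem 3).

## 2 Preliminaries

This section fixes notation and recalls the algorithms. Appendix A discusses related work.

### 2.1 Basic Notations

- $F=\frac1N\sum_{i=1}^NF_i$ is the global loss on $\mathbb R^d$, with $N\ge2$ and $F^*=\inf F>-\infty$.
- $T$ is the number of rounds and $E$ the number of local steps.
- $\eta_l,\eta_g$ are the local and global learning rates. We set $\gamma=\eta_g\eta_lE$ and $\mu=\eta_lEL$.
- $S_t$ is the active set in round $t$. It is a uniformly random $K$-subset, independent of the earlier history $\mathcal F_t$. We set $p=K/N$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.
- The symbols $\lesssim$, $c$ and $C$ refer to absolute constants.

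### 2.2 FedSAM and FedLESAM

For $\varepsilon\ge0$, let $\varphi_\varepsilon(x)=x/\sqrt{\|x\|^2+\varepsilon^2}$, with $\varphi_0(0)=0$. Let $w_i^{\rm old}$ be the global model that client $i$ received in its last active round before $t$, or $0$ if there is none. FedLESAM uses the perturbation
$$\delta_i^t=\rho\,\varphi_\varepsilon(w_i^{\rm old}-w^t).$$
The original method has $\varepsilon=0$. A small $\varepsilon>0$ guards against division by zero. The vector $\delta_i^t$ is defined for all $N$ clients and is $\mathcal F_t$-measurable.

Active clients start from $w_{i,0}^t=w^t$, and the updates are
$$w_{i,k+1}^t=w_{i,k}^t-\eta_l\widehat\nabla F_i(w_{i,k}^t+\delta_i^t),\qquad w^{t+1}=w^t-\frac{\eta_g}K\sum_{i\in S_t}(w^t-w_{i,E}^t)=:w^t-\gamma g^t,$$
where $\widehat\nabla$ denotes a stochastic gradient. FedSAM replaces $\delta_i^t$ by $\rho\varphi_0(\widehat\nabla F_i(w_{i,k}^t))$.

## 3 Rethink the Convergence of FedLESAM

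### 3.1 Where the Floor Comes From and Recent Works

The usual analysis treats a perturbation as a gradient error of size at most $L\rho$. It then accepts a floor $L^2\rho^2$ or shrinks $\rho$ with $T$, as in Table 1. This argument cannot distinguish local perturbations from global ones.

Define instead the *mean perturbed model* $z^t=w^t+\frac1N\sum_i\delta_i^t$, and let $D_i=\nabla^2F_i-\nabla^2F$. If the Hessians are $M$-Lipschitz, Taylor expansion at $w^t$ gives
$$\frac1N\sum_i\nabla F_i(w^t+\delta_i^t)=\nabla F(z^t)+h^t+r^t,\qquad h^t=\frac1N\sum_iD_i(w^t)\delta_i^t,\qquad\|r^t\|\le M\rho^2.\tag{1}$$
Two effects are of first order in $\rho$. One is the common shift $z^t-w^t$. The other is $h^t$, the covariance across clients between curvature and perturbation.

### 3.2 Verification and Motivation

The common shift alone refutes Theorem 1 of Fan et al. Take $K=N$, $\varepsilon=0$, exact gradients, $F_i(x)=\frac L2(x-\rho)^2$ and $w^0=\rho$. Use their rates $\eta_l=1/(\sqrt TEL)$ and $\eta_g=\sqrt{EN}$. For large $T$,
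$$q:=\eta_g\big(1-(1-\eta_lL)^E\big)\sim\sqrt{EN/T}$$
lies in $(0,1)$. By induction, $\delta_i^t=-\rho$ and $w^t=2\rho-\rho(1-q)^t$. The average of $|F'(w^t)|$ therefore tends to $L\rho$, whereas their bound tends to zero.

In this example $z^t$ converges to the minimizer. In general $z^t$ can jump by $2\rho$ in each round, which suggests averaging it over time.

## 4 Method: Averaged FedLESAM

Let $A=\lfloor1/(8\gamma L)\rfloor$ and $\psi(v)=\min\{Mv/2,\,L\sqrt v\}$. For the $k$ rounds before round $t$, define a mean, a variance and a score:
$$\bar z_{t,k}=\frac1k\sum_{j=t-k}^{t-1}z^j,\qquad v_{t,k}=\frac1k\sum_{j=t-k}^{t-1}\|z^j-\bar z_{t,k}\|^2,\qquad Q_t(k)=\frac{\|z^t-z^{t-k}\|+2\rho}{\gamma k}+\psi(v_{t,k}).$$

**Algorithm 1.**

1. Run FedLESAM for $T$ rounds.
2. Draw an integer $t$ uniformly from $[T/2,T]$.
3. Choose an integer $k_t\in[A/2,t]$ that minimizes $Q_t$, and return $\hat w=\bar z_{t,k_t}$.

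The server can compute every $z^t$ from its stored broadcasts and active sets. No extra communication or client computation is needed.

## 5 Theoretical Analysis

### 5.1 Basic Assumptions

**Assumption 1 (Smoothness and variance).** Every $F_i$ is $L$-smooth. Given the past, every stochastic gradient is unbiased with variance at most $\sigma^2$.

**Assumption 2 (Heterogeneity).** For all $x$, $\frac1N\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\sigma_g^2+\|\nabla F(x)\|^2$.

**Assumption 3 (Lipschitz Hessians).** Every $\nabla^2F_i$ is $M$-Lipschitz in operator norm, where $M\ge0$.

**Assumption 4 (Resolution; optional).** For some $\kappa>0$, one of the following holds:

- (i) $\varepsilon\ge\gamma\kappa$.
- (ii) $\varepsilon=0$, and $\mathbb P(\|g^t-x\|\le r\mid\mathcal F_t)\le r/\kappa$ for all $t$, all $r>0$ and all $\mathcal F_t$-measurable $x$.

Assumption 1 uses the standard variance bound in place of the normalized one of Fan et al. Assumption 2 is weaker than their heterogeneity bound. Assumption 3 is additional, and Theorem 3(b) shows that smoothness alone cannot give a floor below order $L^2\rho^2$. The scale $\kappa$ enters our bounds only through a logarithm.

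### 5.2 Convergence Results and Trade-off

Set $\chi=0$ and $n=1$ if $K=N$. Otherwise set $\chi=1$ and $n=\lceil(N/K)\ln N\rceil$. Define
$$\Delta=F(w^0)-F^*+L\rho^2,\qquad \upsilon^2=\frac{\sigma^2}{KE}+\chi\Big(\frac{\sigma_g^2}K+nL^2\rho^2\Big),\qquad\zeta^2=\sigma_g^2+\frac{\sigma^2}E+L^2\rho^2,$$
$$\mathcal R=\frac\Delta{\gamma T}+\gamma L\upsilon^2+\mu^2\zeta^2,\qquad\Gamma^2=\mathcal R+\upsilon^2.$$

**Theorem 1.** *Let Assumptions 1–3 hold. Let $\rho>0$ and $\varepsilon\ge0$ be arbitrary, and suppose that $\mu\le\frac1{16}$ and $\frac1{LT}\le\gamma\le\frac1{16Ln^2}$. Then Algorithm 1 satisfies*
$$\mathbb E\|\nabla F(\hat w)\|^2\lesssim\mathcal R+M^2\rho^4+\vartheta L^2\rho^2,$$
*where $\vartheta=0$ if $K=N$, and $\vartheta=1/K$ otherwise. If $K<N$ and Assumption 4 holds, one may take*
$$\vartheta=\min\Big\{\frac1K,\ \frac{\ln^2\big(N(e+\Gamma/\kappa)\big)}N\Big\}.$$

For example, keep $\eta_l=1/(\sqrt TEL)$ and choose $\eta_g$ so that $\gamma=\min\{1/(16Ln^2),\sqrt{\Delta/(L\upsilon^2T)}\}$. For $T\ge\max\{256,16n^2,\upsilon^2/(L\Delta)\}$ the hypotheses hold, and
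$$\mathcal R\lesssim\sqrt{\frac{L\Delta\upsilon^2}T}+\frac{n^2L\Delta+\zeta^2}T.$$
Under full participation, the leading term has the order $1/\sqrt{TEN}$ stated by Fan et al.

The theorem also relaxes the trade-off between radius and accuracy. With the other problem constants fixed, a total error $O(T^{-1/2})$ needs only
$$\rho\lesssim\min\{T^{-1/8},\ \vartheta^{-1/2}T^{-1/4}\}.$$
The earlier results in Table 1 need $\rho\lesssim T^{-1/4}$ or smaller.

### 5.3 Estimation Error

The factor $\vartheta$ comes from the next theorem. The difficulty is that $\delta_i^t$ depends on client $i$'s own earlier update, through all later rounds and a normalization that may be discontinuous. For $t\ge n$, define
$$h_0^t=\frac1N\sum_iD_i(w^{t-n})\delta_i^t,\qquad R_t=\sum_{j=t-n}^{t-1}\|w^{j+1}-w^j\|,\qquad\bar R_t=\mathbb E_{t-n}R_t.$$

**Theorem 2.** *Let Assumptions 1 and 3 hold, with $K<N$ and $t\ge n$. Then $\|\mathbb E_{t-n}h_0^t\|\le3L\rho/\sqrt K$. Under Assumption 4, also*
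$$\|\mathbb E_{t-n}h_0^t\|\lesssim\frac{L\rho}{\sqrt N}\ln\Big(e+\frac{N\bar R_t}{\gamma\kappa}\Big).$$

### 5.4 Lower Bounds

The *transcript* of a run consists of its global models, local models and perturbations.

**Theorem 3.** *Fix $L,\rho>0$, an even $N$, $E=1$ and $\varepsilon=0$. Let $T\to\infty$ with $\mu,\gamma\to0$ and $\gamma T\to\infty$. Each statement below holds for suitable one-dimensional instances satisfying Assumptions 1–3.*

*(a) For every $K$, FedSAM on quadratic clients ($M=0$) has $\mathbb E|F'(x)|^2\to L^2\rho^2/16$, both for $x$ a uniformly random iterate and for $x=\hat w$. If $K=N$, every output computed from the transcript has $\mathbb E|F'|^2\ge L^2\rho^2/16$ on one of two such instances.*

*(b) For $K=N$ and every $M>0$, every output computed from the FedLESAM transcript has $\mathbb E|F'|^2\ge c\min\{L^2\rho^2,M^2\rho^4\}$ on one of two instances.*

*(c) For every $K\le N/2$, Algorithm 1 has $\liminf_T\mathbb E|F'(\hat w)|^2\ge cL^2\rho^2/N$ on a quadratic instance satisfying Assumption 4(ii).*

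On the instances in (a), FedLESAM has floor $O(\vartheta L^2\rho^2)$, so the separation from FedSAM grows with the federation. Part (b), Theorem 1 and Lemma 2 below determine the best floor over all output rules at full participation: it is $\Theta(\min\{L^2\rho^2,M^2\rho^4\})$.

Part (c) concerns Algorithm 1. It shows that $\vartheta$ is tight up to a constant at any fixed active ratio $p\le1/2$. Under Assumption 4, $\vartheta$ is tight up to the logarithmic factor for all $K\le N/2$.

## 6 Conclusion

At a fixed radius, the first-order bias of FedLESAM can be averaged away over time and across clients, while that of FedSAM persists. Our guarantee concerns stationarity of $F$ at an averaged model, and makes no claim about flatness or generalization. Under partial participation, its vanishing terms depend on the staleness scale $n$. We do not know whether $1/K$ can be improved for $K\ll N$ without Assumption 4.

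## Appendix A: Related Works

**Federated Learning.** Lemmas 1 and 2 follow the standard analysis of client drift with two learning rates. Assumption 2 is a case of the gradient dissimilarity condition of Karimireddy et al. (2020).

**Sharpness-aware Minimization.** Si and Yun (2023) proved that the floor $L^2\rho^2$ is tight for the iterates of centralized SAM. Adly and Le (2026) extended this to other normalizations. Section 3.2 and Theorem 3(b) are in the spirit of their one-dimensional examples.

**Sharpness-aware Minimization in FL.** FedLESAM, and the thesis that global perturbations are preferable, are due to Fan et al. (2024). Caldarola et al. (2022) used server-side weight averaging empirically. The later analyses in Table 1 obtain vanishing error by shrinking the radius.

**Proof Techniques.** Comparing an average of gradients with the gradient at the average is an established use of a Lipschitz Hessian (Fang et al., 2019; Marumo & Takeda, 2023). Okamura et al. (2024) do so with exponential weights. Lemma 4 uses weights adapted to the trajectory in order to tolerate arbitrary bounded shifts. The proof of Theorem 2 uses the Fourier representation of the Gaussian kernel, familiar from Rahimi and Recht (2007).

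## Appendix B: Implementation of Theoretical Analysis

### B.1 Notations and Basic Facts

If a random point $Z$ has mean $y$ and variance $V=\mathbb E\|Z-y\|^2$, then Taylor expansion and smoothness give
$$\|\mathbb E\nabla F(Z)-\nabla F(y)\|\le\psi(V).\tag{2}$$
If $S$ is a uniform $m$-subset and the vectors $a_1,\dots,a_N$ have mean $\bar a$, then
$$\mathbb E\Big\|\sum_{i\in S}(a_i-\bar a)\Big\|^2=\frac{m(N-m)}{N(N-1)}\sum_i\|a_i-\bar a\|^2\le\frac mN\sum_i\|a_i\|^2.\tag{3}$$
For every unit vector $u$, we have $\sum_iD_i(x)u=0$ and $\sum_i\|D_i(x)u\|^2\le NL^2$. Since $D_i$ is symmetric, it follows that $\|h^t\|,\|h_0^t\|\le L\rho$.

Define the client drift $b^t$ and the noise $\xi^t$ by
$$b^t=\frac1{KE}\sum_{i\in S_t}\sum_{k<E}\big[\nabla F_i(w_{i,k}^t+\delta_i^t)-\nabla F_i(w^t+\delta_i^t)\big],\qquad g^t=\frac1N\sum_i\nabla F_i(w^t+\delta_i^t)+b^t+\xi^t.\tag{4}$$
Thus $\xi^t$ is the sum of the client sampling error and the gradient noise, and $\mathbb E_t\xi^t=0$. The lemmas below assume the hypotheses of Theorem 1.

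### B.2 Key Lemmas

**Lemma 1 (Noise and drift).**
$$\mathbb E_t\|\xi^t\|^2\le\frac{\sigma^2}{KE}+\frac{2\chi}K\big(\sigma_g^2+\|\nabla F(w^t)\|^2+L^2\rho^2\big),\qquad\mathbb E_t\|b^t\|^2\le16\mu^2\|\nabla F(w^t)\|^2+8\mu^2\zeta^2.$$

*Proof.* The $KE$ gradient errors are orthogonal to each other and to the sampling error. The sampling error vanishes if $K=N$. Otherwise, apply (3) to $a_i=\nabla F_i(w^t+\delta_i^t)-\nabla F(w^t)$ and use Assumption 2.

For an active client, put $G_i=\|\nabla F_i(w^t+\delta_i^t)\|$ and $U=\max_{k\le E}\mathbb E[\|w_{i,k}^t-w^t\|^2\mid\mathcal F_t,S_t]$. Unrolling the local steps gives
$$U\le3\eta_l^2(E^2G_i^2+E^2L^2U+E\sigma^2).$$
Hence $L^2U\le4\mu^2(G_i^2+\sigma^2/E)$. Average over clients and use $\frac1N\sum_iG_i^2\le4\|\nabla F(w^t)\|^2+2\sigma_g^2+2L^2\rho^2$. ∎

**Lemma 2 (Descent lemma).** *Even without Assumption 3,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\lesssim\mathcal R+L^2\rho^2.$$
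*The time averages of $\mathbb E\|b^t\|^2$ and $\mathbb E\|\xi^t\|^2$ are $O(\mathcal R)$ and $O(\Gamma^2)$, respectively. If $K<N$, that of $\mathbb E\|g^t\|^2$ is $O(\Gamma^2)$.*

*Proof.* Write $g^t=\nabla F(w^t)+B+\xi^t$. By Lemma 1, $\mathbb E_t\|B\|^2\le\frac18\|\nabla F(w^t)\|^2+2L^2\rho^2+16\mu^2\zeta^2$. Smoothness and $\gamma L\le1/16$ give
$$\begin{aligned}\mathbb E_tF(w^{t+1})-F(w^t)&\le-\tfrac\gamma2\|\nabla F(w^t)\|^2+\tfrac\gamma2\mathbb E_t\|B\|^2+\tfrac{3L\gamma^2}2\,\mathbb E_t\big(\|\nabla F(w^t)\|^2+\|B\|^2+\|\xi^t\|^2\big)\\&\le-\tfrac\gamma8\|\nabla F(w^t)\|^2+C\gamma(L^2\rho^2+\mu^2\zeta^2+\gamma L\upsilon^2).\end{aligned}$$
Summing proves the first claim. The others follow from Lemma 1, since $L^2\rho^2\le\zeta^2$ always, and $L^2\rho^2\le\upsilon^2$ when $K<N$. ∎

**Lemma 3 (Maximal inequalities).** *For vectors $f^0,\dots,f^{T-1}$ and $1\le t\le T$, let*
$$e_t(f)=\max_{1\le k\le t}\frac{\big\|\sum_{j=t-k}^{t-1}f^j\big\|}{A+k}.$$

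*(a) Always $\sum_te_t(f)^2\lesssim\sum_t\|f^t\|^2$. This remains true with denominator $k$.*

*(b) If $f$ is a martingale difference sequence, then $\sum_t\mathbb Ee_t(f)^2\lesssim A^{-1}\sum_t\mathbb E\|f^t\|^2$.*

*(c) Suppose that $f^t$ is $\mathcal F_t$-measurable, $f^t=0$ for $t<n$, and $\mathbb E_{t-n}f^t=0$ for $t\ge n$. Then the bound in (b) holds with $n/A$ in place of $1/A$.*

*Proof.* Part (a) is the Hardy–Littlewood maximal inequality on $\ell^2$. For (b), split the range of $k$ at $A,2A,4A,\dots$. A backward partial sum is a difference of two forward partial sums. Doob's $L^2$ inequality therefore gives
$$\mathbb Ee_t(f)^2\lesssim\sum_{l\ge0}(2^lA)^{-2}\sum_{\max\{0,\,t-2^lA\}\le j<t}\mathbb E\|f^j\|^2.$$
Sum over $t$. For (c), split $f$ into its $n$ residue classes modulo $n$. Each is a martingale difference sequence, and $e_t$ is subadditive. Apply Cauchy–Schwarz and (b). ∎

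The next lemma is deterministic. It removes the first-order cost of the common shift.

**Lemma 4 (Averaging).** *Let $z^0,\dots,z^T$ be any points, and put $d_j=z^{j+1}-z^j+\gamma\nabla F(z^j)$. Suppose that numbers $e_t\ge0$ satisfy*
$$\Big\|\sum_{j=t-k}^{t-1}d_j\Big\|\le2\rho+\gamma(A+k)e_t\qquad(1\le k\le t\le T).\tag{5}$$
*Then, with $\Delta'=F(z^0)-F^*$ and $k_t$ as in Algorithm 1,*
$$\sum_{t=2A}^T\|\nabla F(\bar z_{t,k_t})\|^2\lesssim\mathcal B:=\frac{\Delta'+L\rho^2}\gamma+TM^2\rho^4+\sum_{t=1}^Te_t^2.$$

*Proof.* Put $\theta=1/8$. Note that $A\ge2$ and $\frac1{16\gamma L}\le A\le\frac\theta{\gamma L}$. We construct a moving average along which $F$ approximately descends, and then compare it with the windows of Algorithm 1.

**Step 1: a moving average with adapted memory.** Given $(A_0,\dots,A_T)\in[A,A+\theta T]^{T+1}$, put $\alpha_t=1/A_t$. Let $\pi_0$ be the point mass at index $0$. Let $\pi_{t+1}$ be $(1-\alpha_t)\pi_t$ plus mass $\alpha_t$ at index $t$.

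Under $j\sim\pi_t$, let $y_t$ and $V_t$ be the mean and variance of $z^j$, and let $G_t$ be the mean of $\nabla F(z^j)$. With $x_t=z^t-y_t$,
$$y_{t+1}=y_t+\alpha_tx_t,\qquad V_{t+1}=(1-\alpha_t)(V_t+\alpha_t\|x_t\|^2).\tag{6}$$
Set $\tau_0=A$. For $s\ge1$, with $\theta/0=\infty$, set
$$\tau_s=\max\Big\{A,\ \min\Big\{A+\theta T,\ \frac\theta{\gamma M\sqrt{V_s}}\Big\}\Big\}.$$
The map $(A_t)_t\mapsto(\min_s\{\tau_s+\theta|t-s|\})_t$ is a continuous self-map of the box. Fix a fixed point, which exists by Brouwer's theorem. It satisfies
$$A\le A_t\le A+\theta t,\qquad|A_t-A_{t-1}|\le\theta,\qquad\gamma\psi(V_t)\le\theta\alpha_t\sqrt{V_t}.\tag{7}$$
For the last inequality, $A_t\le\tau_t$ implies either $A_t=A$, in which case $\gamma L\le\theta\alpha_t$, or $\gamma M\sqrt{V_t}\le\theta\alpha_t$.

Put $A_{-1}=A$. For $t>T$, put $A_t=A_T$ and $x_t=0$, and continue (6). The middle inequality in (7) gives
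$$|\alpha_t-\alpha_{t-1}|\le\theta\alpha_t\alpha_{t-1},\qquad(1-\alpha_t)\alpha_{t-1}\le\alpha_t\le\alpha_{t-1}+\theta\alpha_t^2.\tag{8}$$

Suppose that nonnegative sequences satisfy $q_{t+1}\le(1-\alpha_t)q_t+\alpha_tf_t$. Then
$$A_tq_{t+1}\le A_{t-1}q_t-(1-\theta)q_t+f_t,\qquad\alpha_tq_{t+1}\le\alpha_{t-1}q_t-(1-\theta)\alpha_t^2q_t+\alpha_t^2f_t.$$
Telescoping over any initial range yields
$$\sum q_t\le2Aq_0+2\sum f_t,\qquad\text{and, if }q_0=0,\qquad\sum\alpha_t^2q_t\le2\sum\alpha_t^2f_t.\tag{9}$$
Let $\mathcal D=\sum_{t=0}^T\alpha_t^2\|x_t\|^2$. By (6) and (9), $\sum_{t\ge0}\alpha_t^2V_t\le2\mathcal D$.

**Step 2: short memory forces $\mathcal D$ to be large.** Let $J=\{0\le t\le T:A_t<A+\theta t\}$. For $t\in J$, choose $s$ with $A_t=\tau_s+\theta|t-s|$. Then $s\ge1$ and $\tau_s<A+\theta T$. We have $A_s=\tau_s$, because $A_s\le\tau_s$ and $A_t\le A_s+\theta|t-s|$. Hence $\gamma^2M^2V_s\ge\theta^2/A_s^2$.

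There are at least $A_s$ integers $j\in[s,s+A_s]$. For each of them, (6) and (7) give
$$\tfrac78A_s\le A_j\le\tfrac98A_s,\qquad V_j\ge\big(1-\tfrac8{7A_s}\big)^{A_s}V_s\gtrsim V_s,\qquad A_j+\theta|t-j|\le\tfrac54A_t.$$
Therefore
$$\alpha_t^4\lesssim\gamma^2M^2\sum_{j\ge0}\alpha_j^2V_j\,\frac{A_j^3}{(A_j+\theta|t-j|)^4}.$$
For each $j$, the fraction sums to $O(1)$ over $t$. Thus $\sum_{t\in J}\alpha_t^4\lesssim\gamma^2M^2\mathcal D$. Using Cauchy–Schwarz on $J$, and $A_t=A+\theta t$ elsewhere, we obtain
$$\sum_{t=0}^T\alpha_t^2\lesssim\gamma L+\gamma M\sqrt{T\mathcal D}.\tag{10}$$

**Step 3: the average follows the gradient.** Let $u_t=\gamma G_t+\alpha_{t-1}x_t$, so that $u_0=\gamma\nabla F(z^0)$. Since $x_{t+1}=(1-\alpha_t)x_t-\gamma\nabla F(z^t)+d_t$,
$$u_{t+1}=(1-\alpha_t)u_t+(1-\alpha_t)(\alpha_t-\alpha_{t-1})x_t+\alpha_td_t.$$
By linearity, $u_t$ is the sum of three parts. Sequence norms below are $\ell^2$ norms over $0\le t\le T$.

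- The part due to $u_0$ has squared norm at most $2A\gamma^2\|\nabla F(z^0)\|^2\le\gamma\Delta'$, by (9) and $\|\nabla F(z^0)\|^2\le2L\Delta'$.
- By (8), the middle forcing term has length at most $\alpha_t\cdot\theta\|\alpha_tx_t\|$. By convexity of the square and (9), its contribution has norm at most $\theta\sqrt{2\mathcal D}$.
- The remaining part is $\sum_{j<t}a_jd_j$, where $a_j=\alpha_j\prod_{j<l<t}(1-\alpha_l)$.

The weights $a_j$ are nondecreasing by (8), sum to at most one, and end at $a_{t-1}=\alpha_{t-1}\le1/A$. With $a_{-1}=0$, summation by parts and (5) give
$$\Big\|\sum_{j<t}a_jd_j\Big\|\le\sum_{s<t}(a_s-a_{s-1})\big(2\rho+\gamma(A+t-s)e_t\big)\le2\rho\alpha_{t-1}+2\gamma e_t.$$
Now write
$$\gamma\nabla F(y_t)+\alpha_tx_t=\gamma(\nabla F(y_t)-G_t)+(\alpha_t-\alpha_{t-1})x_t+u_t.$$
By (2) and (7), the first term on the right has norm at most $\theta\sqrt{2\mathcal D}$. The second has norm at most $\theta\sqrt{\mathcal D}$. Since $(1+2\sqrt2)\theta<1/2$, the left side has norm at most $\frac12\sqrt{\mathcal D}+C\sqrt H$, where
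$$H=\gamma\Delta'+\rho^2\sum_{t=0}^T\alpha_t^2+\gamma^2\sum_te_t^2.$$
Summing the smoothness inequality along $y_{t+1}=y_t+\alpha_tx_t$ gives
$$(1-\gamma L/2)\,\mathcal D\le\gamma\Delta'+\tfrac12\mathcal D+C\sqrt{\mathcal DH}.$$
Thus $\mathcal D\lesssim H$. Substituting (10) into $H$ and applying Young's inequality, we conclude that
$$\mathcal D+\rho^2\sum_{t=0}^T\alpha_t^2\lesssim\gamma^2\mathcal B.\tag{11}$$

**Step 4: comparison with uniform windows.** Let $t\ge2A$, so that $A_t\le t$. For $t-A_t\le j<t$, (7) gives $\pi_t(j)\ge a_j\gtrsim\alpha_t$. The sum of $\|z^j-y_t\|^2$ over these $j$ is therefore $O(A_tV_t)$.

There are at least $A_t/4$ integers $k\in[A_t/2,A_t]$. All of them have $v_{t,k}\lesssim V_t$, and at least one has $\|z^{t-k}-y_t\|^2\lesssim V_t$. By (7) and the minimality of $k_t$,
$$\gamma Q_t(k_t)\lesssim\alpha_t\big(\|x_t\|+\sqrt{V_t}+\rho\big).$$
Hence $\sum_{t=2A}^TQ_t(k_t)^2\lesssim\mathcal B$ by (11). Finally, (2), (5) and $k_t\ge A/2$ give $\|\nabla F(\bar z_{t,k_t})\|\le Q_t(k_t)+3e_t$. ∎

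### B.3 Proof of Theorem 1

We use Theorem 2, which is proved independently in B.4.

By (1) and (4), $f^t:=g^t-\nabla F(z^t)=\xi^t+b^t+r^t+h^t$. Moreover,
$$d_t=(z^{t+1}-w^{t+1})-(z^t-w^t)-\gamma f^t.$$
The first two terms telescope, so (5) holds on every sample path with $e_t=e_t(f)$. Smoothness gives $\Delta'\le2\Delta$, and $\gamma LT\ge1$ gives $T/2\ge2A$. Lemma 4 therefore yields
$$\mathbb E\|\nabla F(\hat w)\|^2\lesssim\frac\Delta{\gamma T}+M^2\rho^4+\frac1T\sum_t\mathbb Ee_t(f)^2.$$

Since $e_t$ is subadditive, we treat the parts of $f$ separately. By Lemmas 2 and 3, $\xi$ contributes $O(\gamma L\Gamma^2)=O(\mathcal R)$, $b$ contributes $O(\mathcal R)$, and $r$ contributes $O(M^2\rho^4)$. If $K=N$, all perturbations coincide, so $h^t=0$ and the proof is complete.

Let $K<N$. The terms $h^t$ with $t<n$ contribute $O(nL^2\rho^2/T)=O(\gamma L\upsilon^2)$. For $t\ge n$, write
$$h^t=(h^t-h_0^t)+(h_0^t-\mathbb E_{t-n}h_0^t)+\mathbb E_{t-n}h_0^t.$$

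The first term has length at most $\min\{2L\rho,2M\rho R_t\}$. Its square is at most $4LM\rho^2R_t\le2M^2\rho^4+2L^2R_t^2$. Lemma 2 gives
$$\frac1T\sum_{n\le t<T}\mathbb ER_t^2\lesssim n^2\gamma^2\Gamma^2.\tag{12}$$
Since $\gamma Ln^2\le1$, Lemma 3(a) bounds its contribution by $O(M^2\rho^4+\mathcal R)$.

By Lemma 3(c), the second term contributes $O(\gamma L\cdot nL^2\rho^2)=O(\mathcal R)$.

By Lemma 3(a) and Theorem 2, the third contributes $O(L^2\rho^2/K)$. Under Assumption 4, we may use the second bound of Theorem 2 instead. The function $x\mapsto\ln^2(e+x)$ is concave on $[0,\infty)$, so Jensen's inequality and (12) bound the contribution by
$$C\,\frac{L^2\rho^2}N\ln^2\Big(e+\frac{CNn\Gamma}\kappa\Big).$$
Since $n\le N^2$, this is the claimed bound. ∎

### B.4 Proof of Theorem 2

Condition on $\mathcal F_{t-n}$ throughout. Fix a unit vector $u$ and put $c_i=D_i(w^{t-n})u$. Then $\sum_ic_i=0$ and $\sum_i\|c_i\|^2\le NL^2$, so $\sum_i\|c_i\|\le NL$.

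Let $I$ be the set of clients that are active at least once in rounds $t-n,\dots,t-1$. Each client lies outside $I$ with probability $(1-p)^n\le1/N$. Hence
$$|\langle u,\mathbb Eh_0^t\rangle|\le\frac\rho N\big(L+\mathbb E|X_\varepsilon|\big),\qquad X_\varepsilon=\sum_{i\in I}\langle c_i,\varphi_\varepsilon(w_i^{\rm old}-w^t)\rangle.\tag{13}$$
It suffices to bound $\mathbb E|X_\varepsilon|$ uniformly in $u$.

**The first bound.** Let $I_j$ be the set of clients last active in round $t-1-j$, for $0\le j<n$. These clients share one perturbation. Given its size, $I_j$ is a uniform subset, and $\mathbb E|I_j|=K(1-p)^j$. By (3),
$$\mathbb E|X_\varepsilon|\le\sum_j\mathbb E\Big\|\sum_{i\in I_j}c_i\Big\|\le L\sqrt K\sum_{j\ge0}(1-p)^{j/2}\le\frac{2LN}{\sqrt K}.$$
Together with (13), this proves the first bound.

**Reduction to a positive stabilizer.** Under Assumption 4(i), put $\tilde\varepsilon=\varepsilon$. Under (ii), put $\tilde\varepsilon=\gamma\kappa/\sqrt N$ and note that
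$$\|\varphi_0(x)-\varphi_{\tilde\varepsilon}(x)\|\le\min\{1,\tilde\varepsilon^2/\|x\|^2\}.$$
For an $\mathcal F_{t-1}$-measurable point $a$, condition (ii) gives
$$\mathbb E\min\Big\{1,\frac{\tilde\varepsilon^2}{\|a-w^t\|^2}\Big\}\le\int_0^1\frac{\tilde\varepsilon}{\gamma\kappa\sqrt s}\,ds=\frac2{\sqrt N}.$$
Each $w_i^{\rm old}$ is one of two such points: $w^{t-1}$, or the model stored before round $t-1$. Thus $\mathbb E|X_\varepsilon-X_{\tilde\varepsilon}|\le4L\sqrt N$ in both cases.

**Removing the dependence on $w^t$.** For a standard Gaussian vector $\omega$,
$$\langle c,\varphi_{\tilde\varepsilon}(x)\rangle=\sqrt{\tfrac2\pi}\int_0^\infty e^{-\lambda^2\tilde\varepsilon^2/2}\,\langle c,x\rangle e^{-\lambda^2\|x\|^2/2}\,d\lambda,\qquad\langle c,x\rangle e^{-\lambda^2\|x\|^2/2}=\frac{\mathbb E_\omega[\langle c,\omega\rangle\sin(\lambda\langle\omega,x\rangle)]}\lambda.\tag{14}$$
Fix $\lambda$ and $\omega$. Put $y_i=\langle c_i,\omega\rangle$ and $\Psi_s=e^{\mathbf i\lambda\langle\omega,w^s\rangle}$. Let $U_i^{t-n}=0$. Let $U_i^{s+1}=\Psi_s$ if $i\in S_s$, and $U_i^{s+1}=U_i^s$ otherwise. With $Y_s=\sum_iy_iU_i^s$,
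$$\Big|\sum_{i\in I}y_i\sin\big(\lambda\langle\omega,w_i^{\rm old}-w^t\rangle\big)\Big|=\big|\mathrm{Im}(\overline{\Psi_t}\,Y_t)\big|\le|Y_t|.$$
The current model enters only as a phase, which has now been removed.

We have $Y_{s+1}=Y_s+\sum_{i\in S_s}y_i(\Psi_s-U_i^s)$, and all $N$ possible summands are $\mathcal F_s$-measurable. Since $\sum_iy_i=0$, the conditional mean of $Y_{s+1}$ is $(1-p)Y_s$. By (3),
$$\mathbb E_s|Y_{s+1}|^2\le(1-p)^2|Y_s|^2+4p\sum_iy_i^2.$$
Induction gives $\mathbb E|Y_t|^2\le4\sum_iy_i^2$. Hence $\mathbb E_\omega\mathbb E|Y_t|\le2L\sqrt N$.

**Integration over $\lambda$.** Split the integral in (14) at $\lambda_0=1/(\sqrt N\bar R_t+\tilde\varepsilon)$. Below $\lambda_0$, use $\|w_i^{\rm old}-w^t\|\le R_t$ for $i\in I$. Above $\lambda_0$, use the bound on $Y_t$. This gives
$$\mathbb E|X_{\tilde\varepsilon}|\le\lambda_0NL\bar R_t+2L\sqrt N\int_{\lambda_0}^\infty e^{-\lambda^2\tilde\varepsilon^2/2}\frac{d\lambda}\lambda\lesssim L\sqrt N\ln\Big(e+\frac{\sqrt N\bar R_t}{\tilde\varepsilon}\Big).$$
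Since $\tilde\varepsilon\ge\gamma\kappa/\sqrt N$, the second bound follows from (13). ∎

### B.5 Proof of Theorem 3

We take $T$ large enough that the step-size conditions of Theorem 1 hold.

**Part (a).** Use exact gradients and $w^0=0$. Split the clients equally into two types, with
$$F_i'(x)=2L\rho+\lambda_1(x-\rho)\qquad\text{and}\qquad F_i'(x)=-2L\rho+\lambda_2(x+\rho).$$
The two instances are $(\lambda_1,\lambda_2)=(L,L/2)$ and $(L/2,L)$, and they have $F'(x)=\frac34Lx\mp\frac14L\rho$. Assumption 2 holds with $\sigma_g=O(L\rho)$, because $|F_i'-F'|\le\frac13|F'|+CL\rho$.

The first type uses the perturbation $\rho$ whenever $x>-\rho$. The second uses $-\rho$ whenever $x<\rho$. Hence $\mathbb E_tg^t-\frac34Lw^t$ is zero or has the sign of $w^t$. Also $|g^t|\le L|w^t|+2L\rho$. It follows that
$$\mathbb E|w^{t+1}|^2\le(1-\gamma L)\,\mathbb E|w^t|^2+8\gamma^2L^2\rho^2,$$
so $\mathbb E|w^t|^2\le8\gamma L\rho^2$.

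The mean perturbation vanishes when $|w^t|<\rho$, so $|z^t|\le2|w^t|$. By Lemma 3(a), $\hat w$ also tends to zero in mean square. The first claim follows from $|F'(0)|=L\rho/4$.

If $K=N$, both instances have $w^t\equiv0$, perturbations $\pm\rho$ and local updates $\mp2\eta_lL\rho$. Their transcripts coincide. At every $x$, the average of $|F'(x)|^2$ over the two instances is at least $L^2\rho^2/16$.

**Part (b).** Use identical clients, exact gradients and any $w^0<0$. Work in the coordinate $x=w-w^0$, and let $h=c\min\{L\rho,M\rho^2\}$.

For $j\in\{0,1\}$, let the derivative of the loss $F^{(j)}$ take the values $-h,h,-h,h$ from left to right. It switches by a rescaled smooth step on the three intervals
$$[-\tfrac52\rho,-2\rho]+\tfrac{j\rho}2,\qquad[-\tfrac12\rho,0]+\tfrac{j\rho}2,\qquad[\tfrac32\rho,2\rho]+\tfrac{j\rho}2.$$
For small $c$, both losses are bounded below, $L$-smooth, and have $M$-Lipschitz Hessians.

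Both derivatives equal $h$ on $[-\frac32\rho,-\frac12\rho]$ and $-h$ on $[\frac12\rho,\frac32\rho]$. Since $\gamma h\le\rho/2$, both runs alternate between $(x,\delta)=(0,\rho)$ and $(\gamma h,-\rho)$, with the same transcript. The six switching intervals have disjoint interiors. So at every point one of the two derivatives has modulus $h$, and any output has mean squared gradient at least $h^2/2$ on one instance.

**Part (c).** Let $\beta_i=1$ for half the clients and $\beta_i=-1$ for the rest. Take $w^0=0$ and
$$F_i'(x)=\tfrac L2\big(1+\tfrac{\beta_i}2\big)x+\beta_i\sigma_0,$$
with independent $\mathcal N(0,36\sigma_0^2)$ gradient noise. The constant $\sigma_0$ will be large and independent of $T$. Then $F'(x)=Lx/2$, and Assumptions 1–4 hold with $M=0$, $\sigma_g^2=2\sigma_0^2$ and $\kappa=\sigma_0/\sqrt K$. Moreover $b^t=r^t=0$, and
$$g^t=\frac{\sigma_0}KX_t+o^t,\qquad X_t=m_t+Z_t,\qquad|o^t|\le L(|w^t|+\rho),$$
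where $m_t=\sum_{i\in S_t}\beta_i$ and $Z_t\sim\mathcal N(0,36K)$.

Extend the i.i.d. sequence $(S_t,Z_t)$ to all integers $t$. Let $W_i^t$ be the sum of the $X_j$ from client $i$'s last active round before $t$ through round $t-1$. The process
$$\tilde h^t=\frac{L\rho}{4N}\sum_i\beta_i\,\mathrm{sign}\,W_i^t$$
is bounded, stationary and ergodic. Let $h_*$ be its mean.

*Step 1: $h_*\ge cL\rho/\sqrt N$.* Fix a client with $\beta_i=1$. Put $\Phi(\lambda)=\mathbb Ee^{\mathbf i\lambda X_0}$, which is real, and $P(\lambda)=\mathbb E[\mathbf 1_{i\in S_0}e^{\mathbf i\lambda X_0}]$. Summing over the last active round shows that $W_i^t$ has characteristic function
$$f=\sum_{j\ge0}P(\Phi-P)^j=\frac P{1-\Phi+P}.$$
Symmetry and Fourier inversion give
$$h_*=\frac{L\rho}{2\pi}\int_0^\infty\frac{\mathrm{Im}f(\lambda)}\lambda\,d\lambda,\qquad\mathrm{Im}f=\frac{(1-\Phi)\,\mathrm{Im}P}{|1-\Phi+P|^2},\qquad\mathrm{Im}P=\frac{\mathbb E[m_0\sin\lambda m_0]}N\,e^{-18K\lambda^2}.$$

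By (3), $\mathbb Em_0^2\in[K/2,K]$. Convex functions of a sample sum have no larger mean without replacement than with replacement (Hoeffding, 1963, Theorem 4), so $\mathbb Em_0^4\le3K^2$. Using $x\sin x\ge x^2-x^4/6$, we get $\mathbb E[m_0\sin\lambda m_0]\ge\lambda K/4$ for $0\le\lambda\le(2K)^{-1/2}$. In particular, $\mathrm{Im}f\ge0$ on this range.

Let $a=1/(6\sqrt N)$. On the subinterval $[a,2a]$, we have $p/4\le1-\Phi\le3p$, $|P|\le p$ and $\mathrm{Im}P\ge\lambda p/(4e)$. Thus $\mathrm{Im}f\ge\lambda/700$ there, and this subinterval contributes at least $a/700$ to the integral.

For $\lambda\ge(2K)^{-1/2}$, both $|\Phi|$ and $|\Phi-P|$ are at most $e^{-9}$. Hence $|\mathrm{Im}f|\le2\lambda pe^{-18K\lambda^2}$, and this range contributes at most $ae^{-9}/3<a/1400$ in absolute value. This proves the claim.

*Step 2: $h^t$ is close to $\tilde h^t$.* By Lemma 2, $\limsup_T\frac1T\sum_t\mathbb E|w^t|^2\le C\rho^2$, with $C$ independent of $\sigma_0$. If client $i$ was active in the last $j\le t$ rounds, the signs of $W_i^t$ and $w_i^{\rm old}-w^t$ agree unless
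$$|W_i^t|\le\frac K{\sigma_0}\sum_{s=t-j}^{t-1}|o^s|.$$
For any $j$ and $u>0$, the upper limit of the time-averaged probability of disagreement is therefore at most
$$(1-p)^j+\mathbb P(|W_i^0|\le u)+\frac{CKjL\rho}{\sigma_0u}.$$
The law of $W_i^0$ has no atoms and does not depend on $\sigma_0$. Taking $j$ large, then $u$ small, then $\sigma_0$ large makes $\limsup_T\frac1T\sum_t\mathbb E|h^t-\tilde h^t|^2$ as small as we wish.

*Step 3: the output.* Since $F'$ is linear, for $k=k_t$ we have
$$F'(\hat w)=\frac{w^{t-k}-w^t}{\gamma k}-\frac1k\sum_{j=t-k}^{t-1}\big(\xi^j+\tilde h^j+(h^j-\tilde h^j)\big).$$
The first term has modulus at most $Q_t(k_t)\le Q_t(t)$. This tends to zero in mean square, because $\psi=0$ and $\gamma T\to\infty$.

Since $k\ge A/2\to\infty$, the average of $\xi^j$ tends to zero in mean square by Lemma 3(b). By Birkhoff's ergodic theorem, stationarity and bounded convergence,
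$$\sup_{k\ge A/2}\Big|\frac1k\sum_{j=t-k}^{t-1}\tilde h^j-h_*\Big|$$
also tends to zero in mean square. By Step 2 and Lemma 3(a), we can choose $\sigma_0$ so that the remaining average has root mean square at most $h_*/2$ for all large $T$. Hence
$$\liminf_T\mathbb E|F'(\hat w)|^2\ge h_*^2/4\ge cL^2\rho^2/N.\qquad∎$$
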